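# Stochastic Momentum and the Heavy Ball SDE for Every Spectrum, up to the Stability Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Everett and Paquette (2026) compare the risk of SGD with momentum $\beta$ on sparse least squares with that of a stochastic heavy ball SDE. Their theorem needs isotropic data, a margin from the stability threshold, and a margin from a resonant "Nyquist" learning rate. We prove a comparison that needs none of the three. For Gaussian features with any covariance, and at every stable learning rate, the error relative to the largest risk is $O(1-\beta)$ plus an explicit aliasing term, with absolute constants. The aliasing term is transient, and we show that it is sharp. After the transient, a correction of the initial condition improves the error to $O((1-\beta)^2)$. For isotropic data we also identify the diffusion that replaces the heavy ball inside the Nyquist band.

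## 1 Introduction

Heavy-ball momentum (Polyak, 1964) is often studied through a damped spring driven by noise. Everett and Paquette (2026), henceforth EP, justify this picture for least squares with sparse updates. Their moment comparison theorem (Theorem 1, stated formally as Theorem D.6) bounds the gap between the two risks by $C_\delta(1-\beta)$, uniformly in time and in the stiffness of the spring.

That theorem has three restrictions. The data must be isotropic. The noise feedback must stay a distance $\delta$ below its stability threshold. The per-step curvature must stay away from the Nyquist value $1+\beta$. The proof gives $C_\delta=O(\delta^{-4})$, and EP leave open whether the error stays small near the threshold (their Remark D.8). These restrictions interact. A covariance with many eigenvalues, trained at a large learning rate, will typically have some of them near the Nyquist value. Our contributions are:

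- We prove a comparison theorem for arbitrary spectra, with no stability margin and no Nyquist margin (Theorem 1). Its constants do not depend on the dimension, condition number, sparsity, batch size or learning rate. It contains both parts of EP's theorem.
- We show that, after a transient, the first-order error is a shift of the initial condition. Removing it gives second-order accuracy.
- We show that a spread-out spectrum can cross the Nyquist band without loss of accuracy (Section 4.2).
- For isotropic data we find the limit inside the band (Theorem 2), and we prove lower bounds that match the error terms of Theorem 1 (Proposition F.2).

## 2 Related Work

**Diffusion approximations.** The closest work is EP. We take from it the matched SDE, the exact embedding of the chain into the SDE's flow, and the renewal equations. EP also discovered the Nyquist band and the altered decay rate at its centre. Feng et al. (2019) and Li and Wang (2022) prove uniform-in-time weak error bounds for SGD without momentum. These require strong convexity and a small learning rate, and their constants depend on the loss. Paquette and Paquette (2021) and Paquette et al. (2022) study diffusion models with general spectra, where the small parameter is the inverse dimension.

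**Momentum with anisotropic data.** Lee et al. (2022) and Velikanov et al. (2023) derive discrete Volterra equations and stability conditions. The rank-one structure behind our formula (C.5) is that of Velikanov et al. Wang et al. (2026) determine the risk under power-law spectra up to constant factors, and Morwani et al. (2026) bound the attainable contraction rates. These results describe the discrete dynamics, whereas ours bounds its distance from a diffusion.

**Numerical analysis.** Comparing a convolution with its discretization along a contour in the Laplace plane goes back to Lubich (1988). Step-size resonances, and the removal of errors by near-identity changes of variables, are classical (Hairer et al., 2006). Our kernels have poles at frequencies as high as the grid frequency, so a sectorial contour alone does not suffice. We also use the Tauberian argument of de Haan and Stadtmüller (Bingham et al., 1987, Section 2.10).

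## 3 SGD with Momentum Under Anisotropic Sparse Updates

**SGD with momentum.** Let $\beta\in[\frac12,1)$, $\varepsilon:=1-\beta$ and $\bar\varepsilon:=-\log\beta$. The iteration is
$$m_{k+1}=\beta m_k+\varepsilon g_k,\qquad \theta_{k+1}=\theta_k-\eta m_{k+1},$$
with error $e_k:=\theta_k-\theta_\star$ and a square-integrable start.

**Block model.** We split $\mathbb R^d$ into finitely many orthogonal blocks, indexed by $j$, with curvatures $\mathcal A_j>0$. We assume that, given the past,
$$\mathbb E\,g_j=\mathcal A_je_j,\qquad \mathbb E|g_j-\mathcal A_je_j|^2=v_j\sum_l\mathcal A_l|e_l|^2+v_j'\mathcal A_j|e_j|^2+v_j'', \tag{1}$$
with constants $v_j,v_j',v_j''\ge0$. The risk of block $j$ is $R_{j,k}:=\mathcal A_j\mathbb E|e_{j,k}|^2$, and the total risk is $R_k:=\sum_jR_{j,k}$.

Least squares with batch size $B$ and label-noise variance $\varsigma^2$ satisfies (1) exactly in the following cases.

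| inputs | $\mathcal A_j$ | $Bv_j$ | $Bv_j'$ | $Bv_j''$ |
|---|---|---|---|---|
| centred Gaussian with covariance eigenvalues $\sigma_j>0$, active with probability $p$ | $p\sigma_j$ | $\sigma_j$ | $(2-p)\sigma_j$ | $\varsigma^2p\sigma_j$ |
| standard Gaussian, coordinate $j$ independently active with probability $p_j$ | $p_j$ | $p_j$ | $3-2p_j$ | $\varsigma^2p_j$ |
| EP's vocabulary, one block per token | $p_j$ | $0$ | $d+2-p_j$ | $\varsigma^2p_jd$ |
| EP's isotropic model, a single block | $p$ | $d+2-p$ | $0$ | $\varsigma^2pd$ |

**Feedback and stability.** The per-step curvature of block $j$ is $\lambda_j:=\eta\varepsilon\mathcal A_j$. Its *shared feedback*, *self-feedback* and *temperature* are
$$(u_j,s_j,\varphi_j):=\frac{\eta\,(v_j,v_j',v_j'')}{2-\lambda_j/(1+\beta)} .$$
Our only condition on the learning rate is
$$\lambda_j<2(1+\beta),\qquad s_j<1,\qquad H:=\sum_j\frac{u_j}{1-s_j}\le1. \tag{2}$$
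It holds whenever the iteration is exponentially stable in mean square (Appendix B), and it includes the threshold $H=1$. In the isotropic model, $H$ is EP's $\tilde H$.

## 4 Main Results

This section describes the results. The appendix gives the formal statements and proofs.

### 4.1 The stochastic heavy ball SDE and its error

Each block is matched to a spring as in EP. Let $\Omega_j\in[0,\frac{\pi}{2\bar\varepsilon}]\cup i(0,\frac12)$ solve
$$2\sqrt\beta\cos(\bar\varepsilon\Omega_j)=|1+\beta-\lambda_j|,$$
and define the stiffness $\omega_j^2:=\Omega_j^2+\frac14$. The springs interact only through their noise, a continuous martingale:
$$\begin{gathered}dX_j=-\omega_j^2Y_j\,d\tau,\qquad dY_j=(X_j-Y_j)\,d\tau+d\mathcal M_j,\\ d\langle\mathcal M_j\rangle=\tfrac2{\omega_j^2}\bigl(u_j|X|^2+s_j|X_j|^2+\varphi_j\bigr)d\tau.\end{gathered} \tag{3}$$
The initial condition is the matched one of Lemma B.1. We write $\hat R(\tau):=\mathbb E|X(\tau)|^2$ for the risk of the SDE and $\bar R(\tau):=\frac1\tau\int_0^\tau\hat R$ for its running average.

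The *Nyquist distance* of block $j$ is $\nu_j:=\frac\pi2-\bar\varepsilon\operatorname{Re}\Omega_j$. It vanishes exactly when $\lambda_j=1+\beta$. We measure the size of the data by
$$N_j:=\mathbb E|X_j(0)|^2+\frac{\omega_j^4}{1+\omega_j^2}\mathbb E|Y_j(0)|^2,\qquad M:=\sum_j(N_j+\varphi_j),$$
and assume $M>0$. With the feedback matrix $U_{jl}:=u_j+s_j1_{j=l}$ and the weights $\pi_j:=u_j+(N_j+\varphi_j)/M$, the *aliasing load* is
$$\Xi:=\sum_{j,l}U_{jl}\,\pi_l\,\frac{\bar\varepsilon}{\bar\varepsilon+\nu_j+\nu_l}\ \le\ \frac{4\bar\varepsilon}{\bar\varepsilon+2\min_j\nu_j}. \tag{4}$$

**Theorem 1** (informal; Theorem D.1). *There are absolute constants $c,C>0$ such that, under (1) and (2), for every $k\ge1$ and $\tau=k\bar\varepsilon$,*
$$|R_k-\hat R(\tau)|\le C\,\bar\varepsilon\,\bar R(\tau)+C\,(\bar\varepsilon+\Xi)\,M\,e^{-c\tau}.$$
*After an explicit correction of the initial second moments, the first term improves to $C\bar\varepsilon^2\bar R(\tau)$.*

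In particular,
$$\sup_k|R_k-\hat R(k\bar\varepsilon)|\le C(\bar\varepsilon+\Xi)\sup\hat R .$$
This proves the uniformity near the threshold that EP observed numerically. The second term of the theorem decays on the timescale $1/\varepsilon$ of the momentum buffer, however slowly the risk relaxes. Thus aliasing never has a lasting effect beyond the first term.

### 4.2 The Nyquist band

The load $\Xi$ counts *pairs* of blocks that are both close to the Nyquist value. If the weights $\pi_j$ have bounded density there, down to a resolution $1/d$, then Gaussian features give $\Xi=O(\bar\varepsilon+d^{-2})$ (Corollary E.2). Such a spectrum may pass through the band.

Isotropic data is the opposite extreme, since all the weight can sit inside the band. The right model then has one variable for the even steps and one for the odd steps, and each sets the noise of the other. With $\bar\nu:=\nu/\bar\varepsilon$ and orthogonal martingales $\mathcal M_{\rm e},\mathcal M_{\rm o}$, it is
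$$\begin{aligned}dX_{\rm e}&=(-\tfrac12X_{\rm e}+\bar\nu X_{\rm o})\,d\tau+d\mathcal M_{\rm e},& d\langle\mathcal M_{\rm e}\rangle&=(H|X_{\rm o}|^2+\varphi)\,d\tau,\\ dX_{\rm o}&=(-\tfrac12X_{\rm o}-\bar\nu X_{\rm e})\,d\tau+d\mathcal M_{\rm o},& d\langle\mathcal M_{\rm o}\rangle&=(H|X_{\rm e}|^2+\varphi)\,d\tau.\end{aligned} \tag{5}$$

**Theorem 2** (informal; Theorem F.1). *In the isotropic model, uniformly over $\nu\le\frac\pi4$, $H\le1$ and bounded $\tau=k\bar\varepsilon$, the risk $R_k$ is within $O(\bar\varepsilon M)$ of $\mathbb E|X_{\rm e}(\tau)|^2$ for even $k$ and of $\mathbb E|X_{\rm o}(\tau)|^2$ for odd $k$.*

The oscillating part of this risk has exponents $-1-\frac H2\pm\sqrt{H^2/4-4\bar\nu^2}$. There is therefore a transition at $\nu=H\bar\varepsilon/4$. Closer to the Nyquist value, the noise locks the oscillation to period two and splits its decay rate in two.

## 5 Discussion and Limitations

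EP invert the renewal equation for the error in the supremum norm, which costs a factor $1/(1-H)$. We avoid this factor by showing that discretization changes the resolvent by a small *relative* amount at low frequencies. At high frequencies the resolvent is bounded even when $H=1$.

Our results concern second moments and constant hyperparameters. They use the form (1) of the noise and do not cover EP's logistic model. The error is measured against the running average of the risk, so it is not a small relative error once the risk has decayed exponentially. Theorem 2 is proved for a single block only.

## 6 Conclusions and Future Work

The stochastic heavy ball describes SGD with momentum for every spectrum and every stable learning rate, up to an explicit aliasing transient. Natural next questions are learning-rate schedules, for which the renewal equation is no longer a convolution, and spectra with several heavy clusters inside the Nyquist band.

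**AI use statement.** This paper was written by an AI system. The proofs have not been machine-checked, and no simulations were run.

## References

- N. Bingham, C. Goldie and J. Teugels (1987). *Regular Variation.* Cambridge University Press.
- K. Everett and E. Paquette (2026). Dynamics of stochastic momentum with sparse updates in high dimensions. arXiv:2605.28961.
- Y. Feng, T. Gao, L. Li, J.-G. Liu and Y. Lu (2019). Uniform-in-time weak error analysis for stochastic gradient descent algorithms via diffusion approximation. arXiv:1902.00635.
- E. Hairer, C. Lubich and G. Wanner (2006). *Geometric Numerical Integration*, 2nd ed. Springer.
- K. Lee, A. Cheng, C. Paquette and E. Paquette (2022). Trajectory of mini-batch momentum: batch size saturation and convergence in high dimensions. arXiv:2206.01029.
- L. Li and Y. Wang (2022). On uniform-in-time diffusion approximation for stochastic gradient descent. arXiv:2207.04922.
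- C. Lubich (1988). Convolution quadrature and discretized operational calculus I, II. *Numer. Math.* 52.
- D. Morwani, A. Meterez, P. Nair and S. Kakade (2026). Compute efficiency and serial runtime tradeoffs for stochastic momentum methods. arXiv:2606.19179.
- C. Paquette and E. Paquette (2021). Dynamics of stochastic momentum methods on large-scale, quadratic models. arXiv:2106.03696.
- C. Paquette, E. Paquette, B. Adlam and J. Pennington (2022). Homogenization of SGD in high-dimensions. arXiv:2205.07069.
- B. Polyak (1964). Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.* 4.
- M. Velikanov, D. Kuznedelev and D. Yarotsky (2023). A view of mini-batch SGD via generating functions. ICLR; arXiv:2206.11124.
- J.-N. Wang, Z. Huang, K. Li, Z. Wang and L. Wu (2026). Momentum in large-batch training: Polyak enlarges the critical batch size, Nesterov improves data efficiency. arXiv:2609.02728.

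# Appendix

## A The results at a glance

| claim | result |
|---|---|
| comparison without margins; second-order accuracy | Theorem D.1 |
| EP's theorem as a special case | Corollary E.1 |
| spectra that cross the band | Corollary E.2 |
| limit inside the band | Theorem F.1 |
| sharpness | Proposition F.2 |

Appendix B writes both risks as solutions of renewal equations, and Appendix C computes their transforms. Appendix D compares the two inverse transforms along one contour.

**Notation.** Conditions (1) and (2) hold throughout, and $\bar\varepsilon\le\log2$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute unless stated otherwise. Absolute values and inequalities of vectors and matrices are entrywise, and $\|\cdot\|$ is the $\ell^1$ norm. We put
$$L:=\pi/\bar\varepsilon,\qquad \bar\nu_j:=\nu_j/\bar\varepsilon,\qquad\text{so that}\qquad 2\operatorname{Re}\Omega_j=L-2\bar\nu_j .$$
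In statements about one block we drop the index and write $\theta:=\bar\varepsilon\Omega$.

## B The exact per-step reduction

This section carries EP's reduction over to blocks.

For the table of Section 3, Wick's formula shows that coordinate $j$ of a per-sample gradient has second moment $p\sigma_j(\sum_l\sigma_le_l^2+2\sigma_je_j^2+\varsigma^2)$ in the first row. In the second row it is $p_j(\sum_lp_le_l^2+(3-p_j)e_j^2+\varsigma^2)$. Subtracting the squared mean and dividing by $B$ gives the entries. The last two rows follow by summing the first over $d$ coordinates with $\sigma_j=1$.

By Itô's formula, the moments $\hat R_j=\mathbb E|X_j|^2$, $\hat C_j=\mathbb E\langle X_j,Y_j\rangle$ and $\hat V_j=\mathbb E|Y_j|^2$ solve
$$\hat R_j'=-2\omega_j^2\hat C_j,\qquad \hat C_j'=\hat R_j-\hat C_j-\omega_j^2\hat V_j,\qquad \hat V_j'=2\hat C_j-2\hat V_j+\tfrac2{\omega_j^2}\hat f_j, \tag{B.1}$$
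where $\hat f_j:=u_j\hat R+s_j\hat R_j+\varphi_j$. Define $f_{j,k}$ in the same way for the chain.

Let $a_j(t)$ be the *free response*, the value of $\hat R_j(t)$ when $\hat f_j$ is replaced by $0$. The free response from $(\hat R,\hat C,\hat V)=(0,0,2/\omega_j^2)$ is
$$K_j(t):=2\omega_j^2e^{-t}\,\frac{\sin^2(\Omega_jt)}{\Omega_j^2}\ge0,$$
read by continuity at $\Omega_j=0$. Variation of constants gives
$$\hat R_j=a_j+K_j*\hat f_j. \tag{B.2}$$
Put $\mathsf m_j:=\bar\varepsilon\sum_{n\ge1}K_j(n\bar\varepsilon)$ and $h_{j,n}:=\bar\varepsilon K_j(n\bar\varepsilon)/\mathsf m_j$.

**Lemma B.1** (Embedding; EP, Lemmas D.2 and D.3). *Fix a block. Let $\Sigma_k$ be $\mathcal A$ times the $2\times2$ matrix of second moments of $(e_k,\eta m_k)$, and let $G:=\exp\bar\varepsilon\left(\begin{smallmatrix}0&-\omega^2\\1&-1\end{smallmatrix}\right)$. There is an invertible $T$ with first row $(1,0)$ such that $\hat\Sigma_k:=T^{-1}\Sigma_kT^{-\top}$ satisfies*
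$$\hat\Sigma_{k+1}=G\Bigl(\hat\Sigma_k+\frac{2\bar\varepsilon f_k}{\omega^2\mathsf m}\mathbf e_2\mathbf e_2^\top\Bigr)G^\top. \tag{B.3}$$
*We start (B.1) from $\hat\Sigma_0$. Then*
$$R_{j,k}=a_j(k\bar\varepsilon)+\sum_{n=1}^kh_{j,n}f_{j,k-n}. \tag{B.4}$$

*Proof.* The gradient noise is a martingale difference, so (1) gives
$$\Sigma_{k+1}=F\Sigma_kF^\top+\lambda\varepsilon\Bigl(2-\frac{\lambda}{1+\beta}\Bigr)f_k\,bb^\top,\qquad F=\begin{pmatrix}1-\lambda&-\beta\\ \lambda&\beta\end{pmatrix},\quad b=\begin{pmatrix}-1\\1\end{pmatrix}.$$
By the choice of $\Omega$, the matrices $F$ and $\pm G$ have the same trace and determinant, with the plus sign when $\lambda\le1+\beta$. Both have a nonzero $(1,2)$ entry. Any such matrix $A$ is conjugated to its companion matrix by the matrix with rows $\mathbf e_1^\top$ and $\mathbf e_1^\top A$. Hence $F=\pm TGT^{-1}$ for some $T$ with first row $(1,0)$.

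Since $F\mathbf e_2=\beta b$ and $T$ is lower triangular, $T^{-1}b$ is a multiple of $G\mathbf e_2$. This gives (B.3) up to the constant in front of $f_k$. The variance formula for a second-order autoregression gives
$$\sum_{n\ge0}(\mathbf e_1^\top F^nb)^2=\frac{1+\beta}{\varepsilon\lambda\,(2(1+\beta)-\lambda)} .$$
So a unit of $f$ adds exactly one unit to the sum of all later risks, which fixes the constant. Unrolling (B.3) gives (B.4). ∎

We can now check that exponential stability implies (2). Stability of the mean requires $\lambda_j<2(1+\beta)$. Take $\varphi=0$ and all $R_{j,0}>0$. By (B.4), the finite totals $r_j:=\sum_kR_{j,k}$ satisfy $r_j>u_j\sum_lr_l+s_jr_j$. This forces $s_j<1$ and $H<1$.

## C Renewal structure in the Laplace domain

This section collects estimates for one block that are uniform in its stiffness. For a function $a$ we write
$$\tilde a(z):=\int_0^\infty e^{-zt}a(t)\,dt,\qquad a^\circ(z):=\bar\varepsilon\sum_{k\ge0}e^{-zk\bar\varepsilon}a(k\bar\varepsilon),$$
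and we use the second notation for sequences too. Put $h(z):=\sum_nh_ne^{-zn\bar\varepsilon}=K^\circ(z)/\mathsf m$. All transforms are continued analytically, and the discrete ones have period $2iL$.

The two transforms of $e^{\xi t}$ are $1/(z-\xi)$ and $q(z-\xi)$, where $q(z):=\bar\varepsilon/(1-e^{-\bar\varepsilon z})$. Let $q_0(z):=q(z)-1/z$, so that $q_0(0)=\bar\varepsilon/2$. The function $q_0/\bar\varepsilon$ depends only on $\bar\varepsilon z$, and its poles nearest the origin are simple poles at $z=\pm2iL$. Hence, for $|\operatorname{Re}z|\le4$,
$$\begin{aligned}&|q_0(z)|\lesssim\bar\varepsilon,\quad |q_0'(z)|\lesssim\bar\varepsilon^2&&\text{if }|\operatorname{Im}z|\le\tfrac32L,\\ &|q_0(z)|\lesssim\bar\varepsilon+1/\operatorname{dist}(z,\{\pm2iL\})&&\text{if }|\operatorname{Im}z|\le2L.\end{aligned} \tag{C.1}$$

Let $\chi(z):=(z+1)(z^2+2z+4\omega^2)$. If $|1-4\omega^2|\ge\frac1{16}$, let $E$ be the set $\{-1,-1\pm2i\Omega\}$ of its roots. Otherwise let $E$ be the circle $|z+1|=\frac12$. Every $\xi\in E$ has three properties:

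- $-2\le\operatorname{Re}\xi<0$;
- $\xi$ is real, or $\operatorname{Re}\xi\le-\frac12$;
- $|\operatorname{Im}\xi|\le\frac12$, or $\xi=-1\pm i(L-2\bar\nu)$.

**Lemma C.1** (Modes).

*(a) $\tilde K=4\omega^2/\chi$ and $\tilde a=P/\chi$, where $P$ is a polynomial. For $x>0$ and $|z|=x$,*
$$|P(z)|\lesssim P(x),\qquad P(x/2)\lesssim P(x)\lesssim(1+\omega^2+x^2)N,\qquad \tilde a(1)\asymp N.$$

*(b) The functions $a$ and $K$ are integrals of $e^{\xi t}$ against complex measures on $E$, of total variation $O(N)$ and $O(1)$ respectively.*

*Proof.* Let $X_*:=X(0)-\omega^2Y(0)$. Solving the transformed system (B.1) with $\hat f=0$ gives
$$P(z)=\hat R(0)(z^2+z+2\omega^2)+2z\,\mathbb E\langle X(0),X_*\rangle+2\,\mathbb E|X_*|^2 .$$
For the initial condition that defines $K$, this equals $4\omega^2$. The middle term has modulus at most $\frac23|z|^2\hat R(0)+\frac32\mathbb E|X_*|^2$. Therefore
$$|P(z)|\lesssim P(x)\asymp\hat R(0)(x^2+x+\omega^2)+\mathbb E|X_*|^2 .$$
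At $x=1$ the right side is $\asymp(1+\omega^2)N$. This gives (a).

For (b), suppose first that $|1-4\omega^2|\ge\frac1{16}$. At each root of $\chi$ we have $|\chi'|\ge|1-4\omega^2|\gtrsim1+\omega^2$. The roots have modulus at most $2+2\omega$, so $|P|\lesssim(1+\omega^2)N$ there. Thus the residues of $\tilde a$ are $O(N)$.

Otherwise the circle $E$ encloses the roots, and $|\chi|\ge\frac3{32}$ on it. We then use $a(t)=\frac1{2\pi i}\oint_Ee^{\xi t}\tilde a(\xi)\,d\xi$. Finally, $K$ is a free response with $N\le2$. ∎

Define
$$\psi:=\frac1{\tilde K}-1=z+\frac{z(z+1)(z+2)}{4\omega^2},\qquad \psi^\circ:=\frac1h-1,\qquad \mu:=\psi'(0)=1+\frac1{2\omega^2}.$$

**Lemma C.2** (The two kernels).

*(a) $\mathsf m\asymp1$ and $|\mathsf m-1|\lesssim\bar\varepsilon$.*

*(b) For $|z|\le1$,*
$$\psi=\mu z(1+O(|z|)),\qquad \psi^\circ=\mu^\circ z(1+O(|z|)),\qquad |\psi^\circ-\psi|\lesssim\bar\varepsilon^2\mu|z|,$$
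*where*
$$\mu^\circ:=\frac{\bar\varepsilon}{\sinh\bar\varepsilon}+\frac{\bar\varepsilon\sinh\bar\varepsilon}{\cosh\bar\varepsilon-\cos2\theta}\asymp\mu. \tag{C.2}$$

*(c) $\operatorname{Re}h(iy)\le(1+y^2/3)^{-1/2}$ for $|y|\le L$. The same bound holds for $\operatorname{Re}\tilde K(iy)$ and all real $y$.*

Part (b) is the relative estimate that replaces the stability margin. Part (c) concerns the real part, and this is necessary: at the Nyquist value, $h(iL)=-1$.

*Proof.* All three parts come from a closed form. With $\zeta:=\bar\varepsilon(z+1)$, summing three geometric series gives
$$\sum_{n\ge1}e^{-\zeta n}\sin^2n\theta=\frac{\sin^2\theta\,\coth(\zeta/2)}{2(\cosh\zeta-\cos2\theta)} .$$
Hence
$$\frac1{h(z)}=\frac{\tanh(\zeta/2)}{\tanh(\bar\varepsilon/2)}\cdot\frac{\cosh\zeta-\cos2\theta}{\cosh\bar\varepsilon-\cos2\theta}. \tag{C.3}$$
Put $\gamma:=\bar\varepsilon^2/(2\cosh\bar\varepsilon-2\cos2\theta)$ and $b_\pm:=\bar\varepsilon/2\pm i\theta$. Then $b_+b_-=\bar\varepsilon^2\omega^2$, and
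$$4\omega^2\gamma=\frac{b_+}{\sinh b_+}\cdot\frac{b_-}{\sinh b_-}.$$
The points $b_\pm$ lie in the rectangle $0\le\operatorname{Re}b\le\log2$, $|\operatorname{Im}b|\le\frac\pi2$. There $b/\sinh b$ is analytic, nonzero and equal to $1+O(|b|^2)$. Since $|b_\pm|^2\le\bar\varepsilon^2(1+\omega^2)$,
$$\gamma\asymp\omega^{-2},\qquad \Bigl|\gamma-\frac1{4\omega^2}\Bigr|\lesssim\bar\varepsilon^2\mu. \tag{C.4}$$

(a) The closed form gives $\mathsf m=(\frac{\sin\theta}\theta)^2\cdot\frac{\bar\varepsilon}2\coth\frac{\bar\varepsilon}2\cdot4\omega^2\gamma\asymp1$. Also $\mathsf m-1=K^\circ(0)-\tilde K(0)$, which is $O(\bar\varepsilon)$ by Lemma C.1(b) and (C.1).

(b) By (C.3), $\psi^\circ=t_1-1+\gamma t_1t_2$, where
$$t_1:=\frac{\tanh(\zeta/2)}{\tanh(\bar\varepsilon/2)},\qquad t_2:=\frac{2(\cosh\zeta-\cosh\bar\varepsilon)}{\bar\varepsilon^2}.$$
Both functions are analytic in $(z,\bar\varepsilon)$ near $\{|z|\le1,|\bar\varepsilon|\le1\}$ and even in $\bar\varepsilon$. At $z=0$ they equal $1$ and $0$. Therefore
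$$t_1=1+z+O(\bar\varepsilon^2|z|),\qquad t_2=z(z+2)+O(\bar\varepsilon^2|z|).$$
With (C.4) this bounds $\psi^\circ-\psi$. Differentiating gives $(\psi^\circ)'(0)=\mu^\circ\asymp\mu$. The second derivatives of $\psi$ and $\psi^\circ$ are $O(\mu)$, which gives the two expansions.

(c) Let $\mathsf n$ be a random integer with $\mathbb P(\mathsf n=n)\propto\beta^{|n|}$. Its characteristic function is
$$\Phi(b)=\frac1{1+\sigma(b)},\qquad \sigma(b):=\frac{1-\cos b}{\cosh\bar\varepsilon-1}.$$
Take $b:=\bar\varepsilon y\in[-\pi,\pi]$. Since $1-\cos b\ge2b^2/\pi^2$ and $\cosh\bar\varepsilon-1\le0.53\,\bar\varepsilon^2$, we have $\sigma(b)\ge y^2/3$. It suffices to show $\operatorname{Re}h(iy)\le\sqrt{\Phi(b)}$.

If $\omega^2\le\frac14$, then $b_\pm>0$. The second factor of (C.3) has modulus $\prod_\pm|\sinh(b_\pm+ib/2)|/\sinh b_\pm\ge1$. The first factor then gives
$$|h(iy)|^2\le\frac{\cosh\bar\varepsilon+\cos b}{\cosh\bar\varepsilon+1}\,\Phi(b)\le\Phi(b).$$

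If $\omega^2>\frac14$, the mean of $\sigma(b+2\theta)$ and $\sigma(b-2\theta)$ is at most $\sigma(b)+\sigma(2\theta)$. By convexity of $t\mapsto1/(1+t)$,
$$\mathbb E[\cos(b\mathsf n)\cos(2\theta\mathsf n)]\ge\frac1{1+\sigma(b)+\sigma(2\theta)}\ge\Phi(b)\Phi(2\theta).$$
Since $h_n\propto\beta^n(1-\cos2n\theta)$,
$$\operatorname{Re}h(iy)=\frac{\mathbb E[(1-\cos2\theta\mathsf n)\cos b\mathsf n]}{1-\Phi(2\theta)}\le\Phi(b).$$

The bound for $\tilde K$ follows by letting $\bar\varepsilon\to0$ in (C.3) at fixed $\omega$ and $y$. ∎

**The resolvents.** The free responses in (B.2) and (B.4) agree on the grid. So it suffices to compare the nonnegative vectors $\hat Q:=(\hat R_j-a_j)_j$ and $Q_k:=(R_{j,k}-a_j(k\bar\varepsilon))_j$. Let $\tilde Q$ and $Q^\circ$ be their transforms, and put $w:=Ua+\varphi$. Viewing $\tilde K$ and $h$ as diagonal matrices,
$$\tilde Q=J\tilde w,\quad J:=(I-\tilde KU)^{-1}\tilde K,\qquad Q^\circ=J^\circ w^\circ,\quad J^\circ:=(I-hU)^{-1}h .$$
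Put $H_j:=u_j/(1-s_j)$ and $D_j:=1-s_j+\psi_j$. The Sherman–Morrison formula gives
$$J_{jl}=\frac{1_{j=l}}{D_j}+\frac{u_j}{D_jD_l\,\Delta},\qquad \Delta:=1-\sum_j\frac{u_j}{D_j}=1-H+\sum_jH_j\frac{\psi_j}{D_j}. \tag{C.5}$$
The same formulas with $\psi^\circ$ give $J^\circ$, $D^\circ$ and $\Delta^\circ$.

## D The moment comparison theorem

The second-order statement uses the quadrature error of the source $w$,
$$\kappa_j:=\sum_lU_{jl}\Bigl(\bar\varepsilon\sum_{k\ge0}a_l(k\bar\varepsilon)-\int_0^\infty a_l\Bigr)+\frac{\bar\varepsilon}2\varphi_j .$$
Let $\hat R_j^+$ solve the linear system (B.1) with each $\hat V_j(0)$ shifted by $2\kappa_j/\omega_j^2$. The shifts may have either sign.

For a block with $\omega^2\ge1$ we also use EP's two functionals of the second moments,
$$S:=\hat R+\omega^2\hat V-\hat C,\qquad Z:=\hat R-\frac{z_+\omega^2}{z_++2}\hat V+z_+\hat C,\qquad z_+:=-1+2i\Omega .$$
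For the chain they are evaluated on $\hat\Sigma_k$.

**Theorem D.1** (Moment comparison without margins). *There are absolute constants $c,C>0$ with the following property. Let $\beta\in[\frac12,1)$, assume (1) and (2), and let $k\ge1$ and $\tau=k\bar\varepsilon$. Put $\mathcal E:=(\bar\varepsilon+\Xi)Me^{-c\tau}$. Then:*

*(i) $\sum_j|R_{j,k}-\hat R_j(\tau)|\le C\bigl(\bar\varepsilon\bar R(\tau)+\mathcal E\bigr)$;*

*(ii) $\sum_j|R_{j,k}-\hat R_j^+(\tau)|\le C\bigl(\bar\varepsilon^2\bar R(\tau)+\mathcal E\bigr)$;*

*(iii) the bound in (i) also holds for the errors in $S$ and $Z$, summed over the blocks with $\omega_j^2\ge1$.*

The errors are summed in absolute value, so the theorem also applies to the risk of any group of tokens or eigendirections. Lemma C.1 gives $\sum_jN_j\lesssim\|\tilde a(1)\|\le\sup\hat R$. Equation (B.2) and $\int K_j=1$ give $\sum_j\varphi_j\le\sup\hat R$. Hence the right side of (i) is $O((\bar\varepsilon+\Xi)\sup\hat R)$.

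*Proof.* Steps 1 and 2 bound the resolvents in a sector at the origin and in a strip along the imaginary axis. Step 3 moves the inversion contour into these regions. Step 4 treats its low frequencies, and Steps 5 to 7 its high frequencies. Step 8 concludes.

*Step 1: the sector.* By Lemma C.2(b), we can fix an absolute $r\le\frac14$ such that $\psi_j/(\mu_jz)$ and $\psi_j^\circ/(\mu_j^\circ z)$ are within $\frac14$ of $1$ for $|z|\le r$. Let $0<x:=|z|\le r$ and $|\arg z|\le\frac{2\pi}3$. By conjugation we may take $\operatorname{Im}z\ge0$.

Since $\arcsin\frac14<\frac\pi{12}$, every $\psi_j(z)$ and $\psi_j^\circ(z)$ lies in the cone $\mathcal C:=\{-\frac\pi{12}\le\arg\le\frac{3\pi}4\}$. Its opening is less than $\pi$, so the modulus of a sum of its elements is comparable to the sum of their moduli.

The cone contains the positive reals. It also contains $\psi_j/D_j=(1+(1-s_j)/\psi_j)^{-1}$, because inversion exchanges $\mathcal C$ with its conjugate, which is a convex cone containing $1$. So no cancellation occurs in $D_j$ or in the last expression for $\Delta$ in (C.5):
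$$|D_j(z)|\asymp|D_j^\circ(z)|\asymp1-s_j+\mu_jx\asymp D_j(x),\qquad |\Delta(z)|\asymp|\Delta^\circ(z)|\asymp\Delta(x)>0 .$$
Lemma C.2(b) now gives $|D_j^\circ-D_j|\lesssim\bar\varepsilon^2D_j(x)$ and
$$|\Delta^\circ-\Delta|\le\sum_jH_j\frac{(1-s_j)|\psi_j^\circ-\psi_j|}{|D_jD_j^\circ|}\lesssim\bar\varepsilon^2\sum_jH_j\frac{\mu_jx}{D_j(x)}\lesssim\bar\varepsilon^2\Delta(x).$$
Therefore
$$|J(z)|\lesssim J(x),\qquad |J^\circ(z)-J(z)|\lesssim\bar\varepsilon^2J(x).$$

We turn to the source. Since $\tilde a=P/(4\omega^2(1+\psi))$ and $|1+\psi(z)|\asymp1+\psi(x)$, Lemma C.1(a) gives $|\tilde w(z)|\lesssim\tilde w(x)$. It also gives $UN+\varphi\lesssim\tilde w(1)\le\tilde w(x)$. Since $\kappa=(w^\circ-\tilde w)(0)$, Lemma C.1(b) and (C.1) give
$$|\kappa|\lesssim\bar\varepsilon\,(UN+\varphi),\qquad |w^\circ(z)-\tilde w(z)-\kappa|\lesssim\bar\varepsilon^2(UN+\varphi).$$
Now $Q^\circ-\tilde Q-J\kappa=(J^\circ-J)w^\circ+J(w^\circ-\tilde w-\kappa)$. So, throughout the sector,
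$$|J(z)\kappa|\lesssim\bar\varepsilon\,\tilde Q(|z|),\qquad |Q^\circ(z)-\tilde Q(z)-J(z)\kappa|\lesssim\bar\varepsilon^2\,\tilde Q(|z|). \tag{D.1}$$

*Step 2: the strip.* Put $r_0:=r/2$. Consider $z$ with $-\frac14\le\operatorname{Re}z\le0$ and $|\operatorname{Im}z|\ge r_0$. For discrete transforms we also require $|\operatorname{Im}z|\le L$. Such $z$ is at distance at least $r_0$ from $E_j$, and in the discrete case from $E_j+2iL\mathbb Z$. By Lemma C.1(b), $\tilde K_j$, $h_j$ and their derivatives are $O(1)$ there.

By Lemma C.2(c), there are then absolute constants $c\in(0,r/4]$ and $c_1\in(0,1)$ such that
$$\operatorname{Re}(1-\tilde K_j)\ge c_1,\qquad \operatorname{Re}(1-h_j)\ge c_1$$
on the part of this region with $\operatorname{Re}z\ge-c$. We call this part the strip. On it $|1-s_j\tilde K_j|\ge c_1$, and
$$\frac{\psi_j}{D_j}=\Bigl(s_j+\frac{1-s_j}{1-\tilde K_j}\Bigr)^{-1}.$$
Inversion maps the half-plane $\{\operatorname{Re}\ge c_1\}$ onto a disc, less a boundary point. This is a convex set containing $1$. Hence $\operatorname{Re}(\psi_j/D_j)\ge c_1$, and $\operatorname{Re}\Delta\ge1-H+c_1H\ge c_1$. The same argument applies to $\Delta^\circ$. Since $1/D_j=\tilde K_j/(1-s_j\tilde K_j)$, (C.5) gives
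$$|J|\lesssim|\tilde K|+|\tilde K|U|\tilde K|,\qquad |J^\circ|\lesssim|h|+|h|U|h|. \tag{D.2}$$

*Step 3: the contour.* Put $\rho:=r_0/(1+\tau)$. Let $\Gamma_0$ run from $-c-ir_0$ radially to the circle $|z|=\rho$, counterclockwise along it, and radially out to $-c+ir_0$. It lies in the sector. Let
$$\Gamma_1:=\{-c+iy:|y|\ge r_0\},$$
oriented upward, and let $\Gamma_1^\circ$ be its part with $|y|\le L$.

For $\operatorname{Re}z>0$ we have $|\tilde K_j|<1$ and $|1-\Delta|\le H\max_j|\tilde K_j|<1$, and likewise for $h$. With Steps 1 and 2, this shows that $\tilde Q$ and $Q^\circ$ are analytic on and to the right of their contours.

The function $\tilde Q$ is rational and $O(|z|^{-2})$. The function $e^{z\tau}Q^\circ$ has period $2iL$, because $\tau=k\bar\varepsilon$. So both inversion integrals can be deformed from a vertical line far to the right:
$$\hat Q(\tau)=\frac1{2\pi i}\int_{\Gamma_0\cup\Gamma_1}e^{z\tau}\tilde Q\,dz,\qquad Q_k=\frac1{2\pi i}\int_{\Gamma_0\cup\Gamma_1^\circ}e^{z\tau}Q^\circ\,dz. \tag{D.3}$$

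*Step 4: low frequencies.* Let $\mathsf F(x):=\|\tilde Q(x)\|$, a nonincreasing function of $x>0$. We claim that
$$\int_{\Gamma_0}|e^{z\tau}|\,\mathsf F(|z|)\,|dz|\lesssim\rho\,\mathsf F(\rho)\lesssim\bar R(\tau)+Me^{-c\tau}. \tag{D.4}$$
The first inequality holds because $\rho\tau\le1$ on the arc, while $-\operatorname{Re}z\asymp|z|$ on the radial pieces.

For the second, $\psi_j$ is a cubic with nonnegative coefficients, so $\psi_j(x/2)\ge\psi_j(x)/8$. The same inequality follows for $D_j$ and $\Delta$. By (C.5) and Lemma C.1(a), $\mathsf F(x/2)\le C_0\mathsf F(x)$ for all $x>0$, with $C_0\ge1$ absolute.

Take $x:=2\log(2C_0)/\tau$. Splitting the Laplace integral at $\tau$ gives
$$\mathsf F(x)\le\tau\bar R(\tau)+e^{-x\tau/2}\mathsf F(x/2)\le\tau\bar R(\tau)+\tfrac12\mathsf F(x).$$
If $\tau\ge1$, then $\rho\asymp x$, so $\mathsf F(\rho)\lesssim\mathsf F(x)\le2\tau\bar R(\tau)$. If $\tau<1$, then $\rho\asymp1$, and $\mathsf F(\rho)\lesssim\mathsf F(1)\lesssim M$ because $D_j(1)\ge1$ and $\Delta(1)\ge\frac12$. This proves (D.4).

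*Step 5: envelopes on the vertical line.* We treat the temperature as the output of an extra block $*$, with $a_*\equiv1$, $N_*=1$, $E_*=\{0\}$ and $\bar\nu_*=L/2$. Let $\bar U$ be $U$ with the extra column $\varphi$, so that $w=\bar Ua$. Define
$$\ell_j(y):=\sum_{b\in\{0,\pm1\}}\frac1{1+|y-b(L-2\bar\nu_j)|},\qquad \delta_j(y):=\frac1{1+L-|y|+\bar\nu_j},\qquad \alpha_{jl}:=\frac1{1+\bar\nu_j+\bar\nu_l}.$$
Here $\delta_j$ is defined for $|y|\le L$, where $\bar\varepsilon\lesssim\delta_j\lesssim\ell_j$. Also $\bar\varepsilon\lesssim\alpha_{jl}$.

Let $z=-c+iy\in\Gamma_1$ and $\xi\in E_j$. The three properties of $E_j$ give $|z-\xi|^{-1}\lesssim\ell_j$. If $|y|\le L$, (C.1) gives $|q_0(z-\xi)|\lesssim\delta_j$. Indeed, for $\xi=-1\pm i(L-2\bar\nu_j)$, the distance from $z-\xi$ to $\pm2iL$ is at least $\max(\frac12,L-|y|+2\bar\nu_j)$. Lemmas C.1(b) and C.2(a) now give
$$|\tilde K_j|,|h_j|\lesssim\ell_j,\quad |h_j-\tilde K_j|\lesssim\delta_j,\quad |\tilde a_j|,|a_j^\circ|\lesssim\ell_jN_j,\quad |a_j^\circ-\tilde a_j|\lesssim\delta_jN_j. \tag{D.5}$$

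Both envelopes are $O(1)$ in $L^2$ and in $L^\infty$. Moreover,
$$\|\delta_j\ell_l\|_{L^2(|y|\le L)}+\|\ell_j\ell_l\|_{L^2(|y|\ge L)}\lesssim\alpha_{jl}. \tag{D.6}$$
To see this, note that $\delta_j\le1/(1+\bar\nu_j)$, so the first norm is $O(1/(1+\bar\nu_j))$. It is also $O(1/(1+\bar\nu_l))$, because $\delta_j\le1/(1+\bar\nu_l)$ for $|y|\le L-\bar\nu_l$, while $\ell_l\le3/(1+\bar\nu_l)$ for $|y|\ge L-\bar\nu_l$. This last bound, applied to either factor, handles the second norm.

*Step 6: terms with at least three factors.* Write
$$\tilde Q=\tilde K\tilde w+\tilde KUJ\tilde w,\qquad Q^\circ=hw^\circ+hUJ^\circ w^\circ. \tag{D.7}$$
We compare the second terms here. From $J=\tilde K(I+UJ)$ and $J^\circ=(I+J^\circ U)h$,
$$J^\circ-J=(I+J^\circ U)(h-\tilde K)(I+UJ).$$
Telescope the difference and apply (D.2) and (D.5). On $\Gamma_1^\circ$, the vector $|hUJ^\circ w^\circ-\tilde KUJ\tilde w|$ is then bounded by a constant times a fixed finite sum of vectors
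$$\mathsf D_nU\,\mathsf D_{n-1}\cdots U\,\mathsf D_1\bar U\,\mathsf D_0N,\qquad 2\le n\le6 .$$
Exactly one $\mathsf D$ is $\operatorname{diag}(\delta)$, and the others are $\operatorname{diag}(\ell)$. On $\Gamma_1\setminus\Gamma_1^\circ$, the vector $|\tilde KUJ\tilde w|$ has the same bound with every $\mathsf D$ equal to $\operatorname{diag}(\ell)$.

Expand each product as a sum over paths of indices, and integrate in $y$ by Cauchy–Schwarz. We use (D.6) for two adjacent factors, including $\delta$ when it is present. We use the $L^2$ norm for a third factor and the $L^\infty$ norm for the rest. The outcome is bounded by a constant times $\|U\cdots U\bar UN\|$, with one of the $n$ matrices multiplied entrywise by $\alpha$.

If that matrix is $\bar U$, we use
$$\sum_{j,l}U_{jl}\alpha_{jl}N_l+\sum_j\varphi_j\alpha_{j*}\lesssim(\Xi+\bar\varepsilon)M .$$
Otherwise we use $\bar UN\le M\pi$ and $U\pi\le3\pi$, together with $\sum_{j,l}U_{jl}\alpha_{jl}\pi_l=\Xi$. In both cases each remaining factor $U$ on the left costs at most $2$, since $\sum_ju_j\le1$ and $s_j<1$. Hence the second terms of (D.7) contribute $O(\mathcal E)$ to the difference of the vertical integrals in (D.3).

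*Step 7: terms with two factors.* For the first terms of (D.7) we use residues, since absolute values would lose a logarithm. By the last display, it suffices to prove
$$\Bigl|\int_{\Gamma_1^\circ}e^{z\tau}h_ja_l^\circ\,dz-\int_{\Gamma_1}e^{z\tau}\tilde K_j\tilde a_l\,dz\Bigr|\lesssim\alpha_{jl}N_le^{-c\tau}. \tag{D.8}$$
Each integral is $O(N_le^{-c\tau})$ by (D.5) and Cauchy–Schwarz. So we may assume $\bar\nu_j+\bar\nu_l\ge1$. We may also replace $h_j$ by $K_j^\circ$, at a cost $O(\bar\varepsilon N_le^{-c\tau})$. By Lemma C.1(b), it remains to compare the integrals of
$$e^{z\tau}q(z-\xi)q(z-\xi')\qquad\text{and}\qquad\frac{e^{z\tau}}{(z-\xi)(z-\xi')},\qquad \xi\in E_j,\ \xi'\in E_l .$$

Choose $c'\in\{\frac14,\frac13,\frac5{12}\}$ such that $-c'$ is at distance at least $\frac1{24}$ from $\operatorname{Re}\xi$ and $\operatorname{Re}\xi'$. Join the two halves of each vertical contour by the polygon through
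$$-c-ir_0,\quad -c'-ir_0,\quad -c'+ir_0,\quad -c+ir_0 .$$
This polygon stays at distance $\gtrsim1$ from $\xi$ and $\xi'$. On it the two integrands differ by $O(\bar\varepsilon e^{-c\tau})$, by (C.1).

Now close both completed contours to the left, the discrete one on the cylinder $\mathbb C/2iL\mathbb Z$. This is allowed because $q\to0$ as $\operatorname{Re}z\to-\infty$, and the rational factor is $O(|z|^{-2})$.

Suppose $\xi\ne\xi'$. These points are also distinct on the cylinder, since $|\operatorname{Im}(\xi-\xi')|<2L$. The two contours enclose the same poles, and each enclosed pole has real part below $-c$. At $\xi$ the two residues differ by $e^{\xi\tau}q_0(\xi-\xi')$, and symmetrically at $\xi'$. Since
$$|\operatorname{Im}(\xi-\xi')|\le\max\bigl(L+\tfrac12,\ 2L-2\bar\nu_j-2\bar\nu_l\bigr),$$
(C.1) bounds each such difference by $O(\alpha_{jl}e^{-c\tau})$. The case $\xi=\xi'$ follows by continuity. This proves (D.8).

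*Step 8: conclusion.* Subtract the two formulas in (D.3). The vertical parts contribute $O(\mathcal E)$ by Steps 6 and 7. The part $\Gamma_0$ contributes $O(\bar\varepsilon\bar R(\tau)+\mathcal E)$ by (D.1) and (D.4). This proves (i).

For (ii), the shift of $\hat V_j(0)$ adds $\kappa_jK_j$ to $a_j$. It therefore adds $J\kappa$ to the transform of $(\hat R_j)_j$. On $\Gamma_0$ the second bound in (D.1) now applies. On $\Gamma_1$ write $J\kappa=\tilde K\kappa+\tilde KUJ\kappa$.

The second term has at least two factors $\ell$, so it contributes $O(\|\kappa\|e^{-c\tau})$. For the first, complete $\Gamma_1$ by a polygon as in Step 7 that avoids the largest real point of $E_j$, and close to the left. Lemma C.1(b) then gives $|\int_{\Gamma_1}e^{z\tau}\tilde K_j\,dz|\lesssim e^{-c\tau}$. Since $\|\kappa\|\lesssim\bar\varepsilon M$, (ii) follows.

For (iii), substitution into (B.1) shows that $S$ and $Z$ each solve an equation $x'=\xi x+b\hat f_j$, with $|b|=2$ and $\xi\in\{-1,z_+\}\subset E_j$. By (B.3), the noise-driven parts for the SDE and the chain have transforms
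$$\frac{b}{z-\xi}\,(\tilde w+UJ\tilde w)_j\qquad\text{and}\qquad\frac{b\,(q(z-\xi)-\bar\varepsilon)}{\mathsf m_j}\,(w^\circ+UJ^\circ w^\circ)_j .$$
This is (D.7) with new leftmost factors, and these factors satisfy (D.5). The constant $-\bar\varepsilon$ changes the residues in Step 7 by $O(\bar\varepsilon e^{-c\tau})$. So Steps 6 and 7 apply.

In the sector, the new factors are bounded and differ by $O(\bar\varepsilon)$. By Step 1 the two transforms then differ by a constant times
$$\bar\varepsilon\,(\tilde w+U\tilde Q)_j(x)=\bar\varepsilon\,(1+\psi_j(x))\,\tilde Q_j(x)\lesssim\bar\varepsilon\,\tilde Q_j(x),$$
where we used $\omega_j^2\ge1$. Now apply (D.4). ∎

## E Corollaries: isotropic and spread-out spectra

**Corollary E.1** (Isotropic data). *For a single block with $s=0$, every $H\le1$ and every $\nu\ge0$,*
$$|R_k-\hat R(\tau)|\lesssim\bar\varepsilon\Bigl(N+\varphi\min\Bigl\{1+\tau,\frac1{1-H}\Bigr\}\Bigr)+\frac{H\bar\varepsilon}{\bar\varepsilon+\nu}(N+\varphi)e^{-c\tau}.$$
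*The same bound holds for $S$ and $Z$ when $\omega^2\ge1$.*

This contains EP's Theorem D.6, whose measure of the initial condition is at least $N$. That theorem assumes $H\le1-\delta$, and $\nu\ge\delta$ whenever $\omega\ge\omega_0(\delta)$. If $\nu\ge\delta$, the corollary gives the constant $O(\delta^{-1})$ in place of $O(\delta^{-4})$. If $\nu<\delta\le\frac14$, then $\bar\varepsilon\omega_0>\theta>1$, so $\bar\varepsilon/(\bar\varepsilon+\nu)\le\omega_0\bar\varepsilon$. Without label noise, the bound does not deteriorate at all as $H\to1$.

*Proof.* Here $\Xi\le2H\bar\varepsilon/(\bar\varepsilon+\nu)$. With $x=1/\tau$, the average $\bar R(\tau)$ is at most $e\,x$ times the Laplace transform of $\hat R$ at $x$. Hence
$$\bar R(\tau)\lesssim\frac{xP(x)/(4\omega^2)+\varphi}{1-H+\psi(x)}\le\frac{P(x)}{x^2+3x+2+4\omega^2}+\frac{\varphi}{1-H+x}.$$
The first term is $O(N)$ by Lemma C.1(a). Now apply Theorem D.1. ∎

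**Corollary E.2** (Spectra that cross the band). *Suppose $s_j\le2u_j$, as in the first row of the table in Section 3. Suppose also that*
$$\sum_{j:\ \nu_j\le x}\pi_j\le C_1(x+x_0)\qquad\text{for all }x\ge0 .$$
*Then $\Xi\lesssim C_1^2(\bar\varepsilon+x_0^2)$.*

*Proof.* We have $U_{jl}\le3\pi_j$ and $\bar\varepsilon+\nu_j+\nu_l\ge\sqrt{(\bar\varepsilon+\nu_j)(\bar\varepsilon+\nu_l)}$. So $\Xi\le3\bar\varepsilon\bigl(\sum_j\pi_j(\bar\varepsilon+\nu_j)^{-1/2}\bigr)^2$. Since $\nu_j\le\frac\pi2$,
$$\sum_j\frac{\pi_j}{\sqrt{\bar\varepsilon+\nu_j}}\le\frac{C_1}2\int_0^\infty\frac{\min(x,\pi/2)+x_0}{(\bar\varepsilon+x)^{3/2}}\,dx\lesssim C_1\Bigl(1+\frac{x_0}{\sqrt{\bar\varepsilon}}\Bigr).\qquad∎$$

## F The Nyquist band and sharpness

This section treats a single block with $s=0$. When $\nu\le\frac\pi4$ we have $\Omega>1$, and by Lemma C.1,
$$a(t)=e^{-t}\bigl(A_0+\operatorname{Re}(W_0e^{2i\Omega t})\bigr),\qquad |W_0|\le A_0\lesssim N .$$
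The inequality $|W_0|\le A_0$ holds because $a\ge0$.

**Theorem F.1** (The limit inside the band). *Let $\nu\le\frac\pi4$, and let $(A,W)$ solve*
$$A'=-(1-H)A+\varphi,\qquad W'=-(1+2i\bar\nu)W-H\operatorname{Re}W \tag{F.1}$$
*from $(A_0,W_0)$. Then, for $\tau=k\bar\varepsilon$ and an absolute constant $C$,*
$$R_k=A(\tau)+(-1)^k\operatorname{Re}W(\tau)+O(\bar\varepsilon Me^{C\tau}), \tag{F.2}$$
$$\hat R(\tau)=A(\tau)+(-1)^k\operatorname{Re}\bigl(W_0e^{-(1+H/2+2i\bar\nu)\tau}\bigr)+O(\bar\varepsilon Me^{C\tau}). \tag{F.3}$$

By Itô's formula, (F.1) is the moment system of (5), with
$$\mathbb E|X_{\rm e}|^2=A+\operatorname{Re}W,\qquad \mathbb E|X_{\rm o}|^2=A-\operatorname{Re}W,\qquad \mathbb E\langle X_{\rm e},X_{\rm o}\rangle=\operatorname{Im}W .$$
The heavy ball misses exactly one term, the coupling $-\frac H2\overline W$.

*Proof.* Each one-step map is a small perturbation of the same rotation. We compare the maps by a near-identity change of variables.

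*Step 1: amplitudes.* Here $K(t)=(1+O(\bar\varepsilon^2))\,e^{-t}(1-\cos2\Omega t)$, with a prefactor independent of $t$. So (B.2) and (B.4) split the risk into amplitudes $x_1+x_2+x_3$, attached to the exponents $-1$, $-1+2i\Omega$ and $-1-2i\Omega$. Adjoin $x_4:=\varphi$, so that $x(0)=(A_0,W_0/2,\overline{W_0}/2,\varphi)$. Define
$$\mathsf Bx:=-(x_1,x_2,x_3,0)+\bigl(H(x_1+x_2+x_3)+x_4\bigr)\bigl(1,-\tfrac12,-\tfrac12,0\bigr),$$
and put $\vartheta:=(0,2\theta,-2\theta,0)$ and $\Lambda:=\operatorname{diag}(e^{i\vartheta_m})$.

By Lemma C.2(a), the one-step map of the chain is $\Lambda(I+\bar\varepsilon\mathsf B)+O(\bar\varepsilon^2)$. By Duhamel's formula, that of the SDE is
$$\Lambda\bigl(I+\bar\varepsilon\,\mathsf B\odot\Psi(\vartheta)\bigr)+O(\bar\varepsilon^2),\qquad \Psi(\vartheta)_{mn}:=\int_0^1e^{i(\vartheta_n-\vartheta_m)t}\,dt,$$
where $\odot$ is the entrywise product.

*Step 2: equivalent perturbations.* Call two bounded matrices $\mathsf B',\mathsf B''$ equivalent if $|\mathsf B'_{mn}-\mathsf B''_{mn}|\lesssim|\Lambda_m-\Lambda_n|$ for all $m,n$. Given such a pair, put
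$$\mathsf X_{mn}:=\frac{\Lambda_m(\mathsf B'-\mathsf B'')_{mn}}{\Lambda_n-\Lambda_m}=O(1),$$
with $0/0:=0$. Let $\mathsf T'=\Lambda(I+\bar\varepsilon\mathsf B')+O(\bar\varepsilon^2)$, and define $\mathsf T''$ likewise. The first-order terms cancel in
$$\mathsf T'(I+\bar\varepsilon\mathsf X)-(I+\bar\varepsilon\mathsf X)\mathsf T''=O(\bar\varepsilon^2).$$
Both maps have norm $1+O(\bar\varepsilon)$. Telescoping therefore gives $(\mathsf T')^k-(\mathsf T'')^k=O(\bar\varepsilon e^{C\tau})$.

*Step 3: the SDE.* Let $\mathsf B^0$ keep only the entries of $\mathsf B$ with $\vartheta_m=\vartheta_n$. For the other entries, $|\Psi_{mn}|=|\Lambda_m-\Lambda_n|/|\vartheta_m-\vartheta_n|$ and $|\vartheta_m-\vartheta_n|\ge\frac\pi2$. So $\mathsf B\odot\Psi(\vartheta)$ is equivalent to $\mathsf B^0$. The powers of $\Lambda e^{\bar\varepsilon\mathsf B^0}$ give (F.3), since $e^{2i\theta}=-e^{-2i\nu}$.

*Step 4: the chain.* Let $\mathsf B^1$ be $\mathsf B^0$ together with the $(2,3)$ and $(3,2)$ entries of $\mathsf B$. It is equivalent to $\mathsf B$, because $|1-e^{2i\theta}|\ge\sqrt2$.

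Put $\vartheta':=(0,-2\nu,2\nu,0)$. Then $\Psi(\vartheta')_{23}=1+O(\nu)$, while $|\Lambda_2-\Lambda_3|=2\sin2\nu\gtrsim\nu$. So $\mathsf B^1$ is also equivalent to $\mathsf B^1\odot\Psi(\vartheta')$. By Duhamel's formula,
$$\operatorname{diag}(1,-1,-1,1)\,e^{i\operatorname{diag}(\vartheta')+\bar\varepsilon\mathsf B^1}=\Lambda\bigl(I+\bar\varepsilon\,\mathsf B^1\odot\Psi(\vartheta')\bigr)+O(\bar\varepsilon^2).$$
The two factors on the left commute, and the second is the time-$\bar\varepsilon$ flow of (F.1). This gives (F.2). ∎

**Proposition F.2** (Sharpness). *Let $\hat\Sigma_0=\operatorname{diag}(1,0)$.*

*(a) If $\varphi=0$ and $\bar\varepsilon+\nu\le\frac12$, then, with absolute constants $c',C'>0$,*
$$\sup_k|R_k-\hat R(k\bar\varepsilon)|\ge c'\frac{H\bar\varepsilon}{\bar\varepsilon+\nu}-C'\bar\varepsilon .$$

*(b) If $H=1$, $\varphi=0$ and $\bar\varepsilon\to0$ at fixed $\omega$, then*
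$$\limsup_{k\to\infty}|R_k-\hat R(k\bar\varepsilon)|\ge\frac{\bar\varepsilon}{2\mu}(1-o(1)).$$

*(c) If $H=1$, $\varphi>0$ and $\bar\varepsilon\to0$ at fixed $\theta\in(0,\frac\pi2]$, then*
$$\limsup_{k\to\infty}\frac{|R_k-\hat R^+(k\bar\varepsilon)|}{\bar R(k\bar\varepsilon)}\ge\frac{\bar\varepsilon^2}2\Bigl(\frac1{\sin^2\theta}-\frac1{\theta^2}-\frac13-o(1)\Bigr).$$
*The limit of the bracket is positive. The same bound holds for every initial condition of (B.1).*

Parts (a) and (b) show that the aliasing term and the term $\bar\varepsilon\bar R$ of Theorem D.1(i) cannot be improved. Part (c) shows the same for the term $\bar\varepsilon^2\bar R$ of Theorem D.1(ii).

Part (c) also explains why the error must be measured against the risk. At $H=1$ the error is unbounded in $k$, and at each $k$ it is continuous in $H$. So no bound of the form $C\bar\varepsilon(N+\varphi)$ can hold uniformly over $H<1$.

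*Proof.* (a) For this start the free spring is $e^{-t/2}(\cos\Omega t+\frac{\sin\Omega t}{2\Omega})$, so $W_0=\frac12+O(\bar\varepsilon)$. On $\tau\le\frac12$ we may take $W_0=\frac12$, at a cost $O(\bar\varepsilon)$.

By (F.1), the function $x:=e^{(1+H/2)\tau}\operatorname{Re}W$ satisfies
$$x''=\bigl(\tfrac14H^2-4\bar\nu^2\bigr)x,\qquad x(0)=\tfrac12,\quad x'(0)=-\tfrac14H .$$
Also $|x|\le1$ on $[0,\frac12]$, since $|W|\le\frac12e^{-\tau}$. Variation of constants gives
$$x(\tau)-\tfrac12\cos2\bar\nu\tau=-\frac H4\,\frac{\sin2\bar\nu\tau}{2\bar\nu}+\frac{H^2}4\int_0^\tau\frac{\sin2\bar\nu(\tau-t)}{2\bar\nu}\,x(t)\,dt,$$
read by continuity at $\bar\nu=0$.

For $\tau\le\tau_0:=1/(2+2\bar\nu)$, the right side has modulus at least $\frac5{24}H\tau-\frac1{16}H\tau\ge\frac18H\tau$. The hypothesis says $\bar\varepsilon\le\tau_0$, so some grid time lies in $[\tau_0/2,\tau_0]$. Subtract (F.3) from (F.2) at that time.

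(b) At $H=1$,
$$R^\circ=\frac{(1+\psi^\circ)a^\circ+\varphi q}{\psi^\circ},$$
and the transform of $\hat R$ has the same form with $\psi$, $\tilde a$ and $1/z$. The nonzero roots of $\psi$ have negative real part. So, for $\varphi=0$, $\hat R(\tau)\to\tilde a(0)/\mu$ as $\tau\to\infty$, while $xR^\circ(x)\to a^\circ(0)/\mu^\circ$ as $x\downarrow0$.

The upper limit of the absolute value of a sequence is at least the absolute value of its Abel limit. At fixed $\omega$, (C.1) gives $a^\circ(0)=\tilde a(0)+\bar\varepsilon/2+O(\bar\varepsilon^2)$, and Lemma C.2 gives $\mu^\circ=\mu+O(\bar\varepsilon^2)$. This proves (b).

(c) Every solution of (B.1) now has risk $\varphi\tau/\mu+O(1)$ as $\tau\to\infty$, while $x^2R^\circ(x)\to\varphi/\mu^\circ$. The same Abelian argument bounds the upper limit below by $|\mu/\mu^\circ-1|$. At fixed $\theta$ we have $\mu^\circ\to1$, and expanding (C.2) gives
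$$\mu^\circ-\mu=\frac{\bar\varepsilon^2}2\Bigl(\frac1{\sin^2\theta}-\frac1{\theta^2}-\frac13\Bigr)+o(\bar\varepsilon^2).$$
The bracket is positive, because $\sin^{-2}\theta-\theta^{-2}=\frac13+\frac{\theta^2}{15}+\cdots$ has nonnegative Taylor coefficients. ∎
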